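\documentclass[aps,a4paper,pre,amsmath,amsfonts,amssymb,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\de{{\rm d}}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\M{{\cal M}}
\def\Z{{\cal Z}}
\def\cE{{\cal E}}
\def\cC{{\cal C}}
\def\cX{{\cal X}}
\def\cL{{\cal L}}
\def\bx{\bar x}
\def\la{\langle}
\def\ra{\rangle}
\def\gd{\gamma_{\rm d}}

\begin{document}

\title{The cavity equations of random $k$-satisfiability for Parisi parameter $0<m<1$:\\ a Lyapunov function, and the dynamical line at large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the one-step replica symmetry breaking equations of random $k$-satisfiability for Parisi parameter $0<m<1$. $(i)$ For every $k\ge3$, we prove that iterating these equations decreases the replicated free entropy. At every density below the satisfiability threshold, and from any initial condition with a finite logarithmic moment, this quantity converges and every limit point of the iteration solves the equations. The same holds for any finite number of replica symmetry breaking steps, and at positive temperature. Together with the M\'ezard--Parisi formula, the argument shows that the positive-temperature free entropy is concave in the density. $(ii)$ For fixed $m$ and $k\to\infty$, we prove that non-trivial solutions appear at density $(2^k/k)[\log k+\log\log k+\gd(m)+o(1)]$, and we determine $\gd(m)$. The first solutions to appear have no frozen variables, contrary to the Ansatz of Montanari, Ricci-Tersenghi and Semerjian. As $m\to0$, $\gd(m)$ tends to $1/2$ and not to the survey propagation value $1-\log2$.
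\end{abstract}

\maketitle

\section{Introduction}

A random $k$-satisfiability ($k$-SAT) formula is a conjunction of $\lfloor\alpha N\rfloor$ clauses on $N$ Boolean variables, each the disjunction of $k$ uniformly chosen literals. According to the cavity method, its solutions split into clusters well before they disappear at the satisfiability threshold $\alpha_{\rm s}(k)$. Montanari, Ricci-Tersenghi and Semerjian~\cite{MRS} described the clusters of all sizes by the equations of one-step replica symmetry breaking (1RSB). The Parisi parameter $m$ in these equations weights a cluster by the $m$-th power of its size. The Legendre transform of the resulting potential $\Phi(m)$ predicts the number of clusters of each size.

In~\cite{MRS} the equations are derived on a deep tree, whose boundary condition is weighted by the $m$-th power of its number of extensions. They are solved by iteration, which is the infinite-population limit of population dynamics~\cite{MP}. This leaves two questions open. First, does the iteration settle down? For $m=1$ it does, by a martingale argument~\cite{MM}. That argument fails for other $m$, so that cycles are conceivable and the tree value of $\Phi(m)$ need not have a limit. Second, where in the plane $(\alpha,m)$ are there non-trivial solutions? An expansion of the boundary $\alpha_{\rm d}(k,m)$ of this region was proposed in~\cite{MRS}, assuming that the first solutions contain frozen variables. We prove the following for $0<m<1$.
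\begin{enumerate}
\item[$(i)$] For every $k\ge3$ and every $\alpha$, the potential $\Phi$ is a strict Lyapunov function of the iteration on laws with a finite logarithmic moment. For $\alpha<\alpha_{\rm s}(k)$ it converges, and all limit points of the iteration are solutions. This also holds for the replica symmetric (RS) equation and for any finite number of steps of replica symmetry breaking (Theorem~\ref{th:descent}).
\item[$(ii)$] For fixed $m$ and large $k$, non-trivial solutions exist above a sharp threshold, which we locate up to $o(2^k/k)$. Just above it no solution has frozen variables (Theorem~\ref{th:line}).
\end{enumerate}
The proof of $(i)$ also has a consequence for the formulas themselves: the limiting minimal number of violated clauses per variable is convex in $\alpha$ (Corollary~\ref{cor:concave}).

Most earlier work concerns the two ends of the interval. For $m=0$, Achlioptas and Vorobyev~\cite{AV1,AV2} proved that the survey propagation iteration converges from unbiased surveys and gives $\alpha_{\rm s}(k)$ for all $k\ge3$, extending~\cite{DSS}. For $m=1$ the threshold is that of tree reconstruction. It was studied for colorings in~\cite{Sly,SZ}, and Wang, Yin, Yu and Zhang~\cite{WYYZ} determined it for $k$-SAT at large $k$. Budzynski and Semerjian~\cite{BS} had predicted its third-order term for coloring and bicoloring, and had pointed out that the value $\gd(1)=1$ of~\cite{MRS} is incorrect. Their square-root reweighting of the fields is the starting point of our large $k$ analysis. For $m<1$, however, the ordering of channels by degradation is unavailable, and solutions cannot be compared with a maximal one. The convergence results that we know for intermediate $m$, or for the RS equation, rest on contraction at large $k$ or at low density; see~\cite{SSZ} for regular NAE-SAT and~\cite{CMR} for the RS equation of $k$-SAT.

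The proof of $(i)$ shows that the variable term of $\Phi$ is concave in the Poisson intensity of the incoming clauses. The iteration is then a concave--convex procedure~\cite{YR}. The parametrization by intensities, a convexity computation and the thinning of trial laws appear for $m=0$ in~\cite{AV1,AV2}. A related convexity property of Gaussian cavity fields is due to Chen, Issa and Mourrat~\cite{CIM}, and potential functions for $m=1$ are familiar in coding theory~\cite{KYMP}.

Section~\ref{sec:def} defines the equations and Section~\ref{sec:results} states the results. Sections~\ref{sec:descent} and~\ref{sec:largek} prove $(i)$ and $(ii)$, and can be read almost independently. Section~\ref{sec:conclusion} lists what remains open. The equation that defines $\gd(m)$ is analyzed in the Appendix.

\section{The cavity equations of random $k$-SAT}
\label{sec:def}

\subsection{Some definitions}

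Fix $k\ge3$, $\alpha>0$ and $\beta\in(0,\infty]$, and put $\vartheta=1-e^{-\beta}$. The partition function $Z_N$ sums over all assignments, with a factor $e^{-\beta}$ per violated clause. For $\beta=\infty$ it counts solutions. We let $\alpha_{\rm s}(k)$ be the supremum of the densities at which the formula is satisfiable with probability tending to one.

A \emph{field} is a number $x\in[0,1]$, the cavity probability that a literal is false. We write $\bx=1-x$. Consider a variable with two lists of clauses $\cL_+$ and $\cL_-$, one for each sign, where each clause $a$ carries $k-1$ fields $x_{aj}$. Set
\begin{equation}
p_a=\prod_{j=1}^{k-1}x_{aj},\qquad \varphi_a=1-\vartheta p_a,\qquad
Z_\pm=\prod_{a\in\cL_\pm}\varphi_a,\qquad z_{\rm v}=Z_++Z_-,\qquad F=\frac{Z_+}{z_{\rm v}} .
\end{equation}
For a clause with $k$ fields set $z_{\rm c}=1-\vartheta x_1\cdots x_k$.

\subsection{The recursion and its potential}

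Fix $r\ge0$ and $1=m_0>m_1>\dots>m_r>0$. Let $\M_0=[0,1]$, and let $\M_j$ be the compact space of probability measures on $\M_{j-1}$. Elements of $\M_r$ are called \emph{messages}. For a function $z\ge0$ of $n$ fields define $z^{(0)}=z$ and
\begin{equation}
z^{(j)}(P_1,\dots,P_n)=\int\big(z^{(j-1)}\big)^{m_j/m_{j-1}}\,\de P_1\cdots\de P_n,\qquad P_i\in\M_j .
\end{equation}
Let $F^{(0)}=F$. Where $z_{\rm v}^{(j)}>0$, let $F^{(j)}\in\M_j$ be the image under $F^{(j-1)}$ of the probability measure $(z_{\rm v}^{(j-1)})^{m_j/m_{j-1}}\prod_i\de P_i/z_{\rm v}^{(j)}$. By induction $F^{(j)}$ is continuous there. Induction also gives, for any $z\ge0$ and further fields $x'$ with laws $P'$,
\begin{equation}
\big[z_{\rm v}\,z(F,x')\big]^{(j)}=z_{\rm v}^{(j)}\;z^{(j)}(F^{(j)},P') .
\label{eq:cavity}
\end{equation}

The \emph{cost} of a message is $K(P)=-\log(1-\vartheta x)^{(r)}(P)\in[0,\infty]$. An \emph{order parameter} is a law $\pi$ on $\M_r$ that is invariant under the map induced by $x\mapsto\bx$, and for which $K<\infty$ almost surely. It is \emph{admissible} if $\E K<\infty$, which is automatic for $\beta<\infty$. Convergence of order parameters means weak convergence.

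Let the two lists have independent Poisson lengths of mean $\alpha k/2$, and draw all messages independently from $\pi$. Then $T\pi=T_\alpha\pi$ is the law of $F^{(r)}$, and
\begin{equation}
\Phi(\pi)=\Phi_\alpha(\pi)=\E\log z_{\rm v}^{(r)}-(k-1)\alpha\,\E\log z_{\rm c}^{(r)} .
\end{equation}
A \emph{solution} is an order parameter with $T\pi=\pi$. Writing $\theta_a=\varphi_a^{(r)}$ and using (\ref{eq:cavity}), we have
\begin{equation}
-\log\theta_a\le\min_jK(P_{aj}),\qquad
\prod_{a\in\cL_-}\theta_a\le z_{\rm v}^{(r)}\le2,\qquad
K(F^{(r)})\le\log2-\sum_{a\in\cL_-}\log\theta_a .
\label{eq:cost}
\end{equation}
So $T$ is well defined and preserves admissibility. Since also $-\log z_{\rm c}^{(r)}\le K(P_1)$, the potential is finite on admissible laws.

The case $r=0$ is the RS equation. For $r=1$, $m_1=m$ and $\beta=\infty$ these are the 1RSB equations and the potential of~\cite{MRS}, with the clause-to-variable messages eliminated. The weighted tree of depth $\ell$ in~\cite{MRS} corresponds to $T^\ell\pi_{\rm hard}$, where the admissible law $\pi_{\rm hard}$ is concentrated on $P=(\delta_0+\delta_1)/2$. A 1RSB solution is \emph{trivial} if $P$ is almost surely a point mass. It has \emph{frozen variables} if $\E P(\{0,1\})>0$.

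We quote two results, both for $\beta<\infty$. The interpolation bound~\cite{FL,PT} states that
\begin{equation}
\limsup_{N\to\infty}N^{-1}\E\log Z_N\le\Phi(\pi)/m_r
\label{eq:interp}
\end{equation}
for all $r$, $m_1,\dots,m_r$ and $\pi$. The M\'ezard--Parisi formula, proved for $k$-SAT by Panchenko~\cite{Pan}, states that $\phi(\alpha,\beta)=\lim N^{-1}\E\log Z_N$ equals the infimum of these bounds. We use the latter only in Corollary~\ref{cor:concave}.

\section{Results}
\label{sec:results}

\subsection{The behavior of the iteration}

\begin{theorem}\label{th:descent}
Fix $k\ge3$, $\beta\in(0,\infty]$, $r\ge0$ and $1>m_1>\dots>m_r>0$. There is a metric $d$ on admissible order parameters, defined in (\ref{eq:metric}), with the following properties.
\begin{enumerate}
\item[(a)] For every $\alpha>0$ and every admissible $\pi$,
\begin{equation}
\Phi(T\pi)\le\Phi(\pi)-\alpha\,d(\pi,T\pi)^k .
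\end{equation}
\item[(b)] Suppose that $\beta<\infty$, or that $\beta=\infty$ and $\alpha<\alpha_{\rm s}(k)$. For every admissible $\pi$, the sequence $\Phi(T^\ell\pi)$ has a finite limit $\Phi_\infty$. The limit points of $T^\ell\pi$ form a non-empty connected set of admissible solutions, on which $\Phi=\Phi_\infty$. The infimum of $\Phi$ over admissible laws is attained at a solution.
\end{enumerate}
\end{theorem}

In particular the iteration has no admissible cycles other than fixed points. Under the assumptions of (b), one of its first $\ell$ steps has length $O(\ell^{-1/k})$, and it converges as soon as one of its limit points is an isolated solution.

\begin{corollary}\label{cor:concave}
For $k\ge3$ and $\beta<\infty$, the function $\phi(\alpha,\beta)$ is concave in $\alpha$. The limit $e(\alpha)$ of the expected minimal number of violated clauses per variable is convex in $\alpha$.
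\end{corollary}

\subsection{The dynamical line}

Now let $\beta=\infty$, $r=1$ and $0<m<1$. We parametrize a field by $y=\log(x/\bx)$ and put
\begin{equation}
u(y)=\log(1+e^y),\qquad w(y)=(1+e^{-y})^{m/2},\qquad
Uf(y)=w(y)f(u(y))+w(-y)f(u(-y)),
\end{equation}
\begin{equation}
s_q(y)=2\cosh\frac{qy}2-\Big(2\cosh\frac y2\Big)^q,\qquad g(y)=1-\tfrac12\,s_{m/2}(y)^2 .
\end{equation}
We write $\rho(f)=\int f\de\rho$, and $\hat\rho$ for the Fourier transform. For $M>0$ consider the following equation for a symmetric probability measure $\rho$ on $\R$:
\begin{equation}
\hat\rho(t)=\exp\big\{-M\rho(Uh_t)\big\},\qquad h_t(u)=1-\cos tu .
\label{eq:limit}
\end{equation}

\begin{proposition}\label{prop:limit}
Equation (\ref{eq:limit}) has no solution if $M>1$, and a unique solution $\rho_M$ if $0<M\le1$. These solutions are continuous in $(M,m)\in(0,1]\times(0,1)$ and form a tight family. The law $\rho_1$ has infinite variance. The function $\gamma(M)=M\rho_M(g)-\log M$ is strictly decreasing.
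\end{proposition}

Define
\begin{equation}
\gd(m)=\rho_1(g),\qquad \lambda=\alpha k\,2^{-k},\qquad \gamma=\lambda-\log k-\log\log k .
\end{equation}

\begin{theorem}\label{th:line}
Fix $0<m<1$. There is $\eta=\eta(m)>0$ such that the following holds for every $\epsilon>0$ and all $k\ge k_0(m,\epsilon)$.
\begin{enumerate}
\item[(a)] If $\gamma\le\gd(m)-\epsilon$, every solution of the 1RSB equations is trivial.
\item[(b)] If $\gamma\ge\gd(m)+\epsilon$ and $\alpha\le2^k$, there is a non-trivial solution.
\item[(c)] If $\gamma\le\gd(m)+\eta$, no solution has frozen variables.
\end{enumerate}
The function $\gd$ is continuous, and
\begin{equation}
1-\tfrac12\big(2-2^{m/2}\big)^2\le\gd(m)<1,\qquad\lim_{m\downarrow0}\gd(m)=\tfrac12 .
\label{eq:bounds}
\end{equation}
\end{theorem}

Parts (a) and (c) make no assumption on the solution. In case (a) we have $\alpha<\alpha_{\rm s}(k)$ by~\cite{AP}. Theorem~\ref{th:descent} then shows that $\E\,{\rm Var}_P(x)\to0$ along $T^\ell\pi_{\rm hard}$, so the weighted boundary loses its influence on the root.

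Survey propagation has a non-trivial solution from $\gamma=1-\log2$ on~\cite{MMZ,MRS}. By (\ref{eq:bounds}), for $1-\log2<\gamma\le1/2$ this solution has no counterpart at any fixed $m\in(0,1)$ once $k$ is large. Heuristically, $\gamma=1/2$ is the point where it becomes stable against bug proliferation~\cite{MPR,MMZ}. We do not use this interpretation.

\section{The descent property}
\label{sec:descent}

For $0<q<1$ we shall often use the expansion $1-(1-v)^q=\sum_{n\ge1}c_nv^n$, in which $c_n>0$ and $\sum_nc_n=1$.

\subsection{The clause term}

Let $\cX_0=\{x\}$. Let $\cX_j$ consist of the functions $P\mapsto\int\chi\,\de P$, where $\chi$ is a non-empty finite product of elements of $\cX_{j-1}$. Let $\cX$ be the set of non-empty finite products of elements of $\cX_r$. These functions are continuous, with values in $[0,1]$. By the Stone--Weierstrass theorem and induction, $\cX_j$ separates the points of $\M_j$, and the numbers $\pi(\chi)$, $\chi\in\cX$, determine $\pi$.

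Apply the above expansion at each level, and then expand the logarithm. This gives
\begin{equation}
-\log z_{\rm c}^{(r)}(P_1,\dots,P_k)=\sum_{\chi\in\cX}a_\chi\prod_{i=1}^k\chi(P_i),\qquad a_\chi>0 .
\end{equation}
For admissible $\pi,\pi'$ define
\begin{equation}
\cE(\pi',\pi)=\sum_\chi a_\chi\,\pi'(\chi)\,\pi(\chi)^{k-1},\qquad
d(\pi,\pi')^k=\sum_\chi a_\chi\,|\pi(\chi)-\pi'(\chi)|^k .
\label{eq:metric}
\end{equation}
Both are finite, and $\cE(\pi',\pi)$ is the mean of $-\log z_{\rm c}^{(r)}$ when one message has law $\pi'$ and the others have law $\pi$. Taylor's formula gives $v'^k-kv'v^{k-1}+(k-1)v^k\ge|v'-v|^k$ for $v,v'\ge0$. Therefore
\begin{equation}
\cE(\pi',\pi')-k\,\cE(\pi',\pi)+(k-1)\cE(\pi,\pi)\ge d(\pi,\pi')^k .
\label{eq:bregman}
\end{equation}

\subsection{The variable term}

\begin{lemma}\label{lem:pd}
The function $(2\cosh(y/2))^{-q}$ for $q>0$, and the function $s_q(y)$ for $0<q<1$, have positive, exponentially decaying Fourier transforms.
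\end{lemma}

\begin{proof}
The first transform is the beta integral $|\Gamma(q/2+it)|^2/\Gamma(q)$. The function $s_q$ decays exponentially and satisfies $(q^2/4)s_q-s_q''=q(1-q)(2\cosh(y/2))^{q-2}$, which gives the second claim.
\end{proof}

The \emph{mark} of a clause is the tuple $Q$ of its $k-1$ incoming messages. Let $\omega$ be a finite measure on marks for which $\log\theta$ is integrable. Write $V(\omega)=\E\log z_{\rm v}^{(r)}$ when $\cL_+$ and $\cL_-$ are independent Poisson processes of intensity $\omega$.

\begin{lemma}\label{lem:concave}
The function $V$ is concave.
\end{lemma}

\begin{proof}
For $j\le r$ consider lists of marks in $\M_j^{k-1}$. Let $\cC_j$ be the cone of functions of the two lists of the form
\begin{equation}
\int\prod_{a\in\cL_+}\psi_\tau(Q_a)\prod_{a\in\cL_-}\overline{\psi_\tau(Q_a)}\;\sigma(\de\tau),
\label{eq:cone}
\end{equation}
where the $\psi_\tau$ are complex functions with $|\psi_\tau|\le1$ and $\sigma$ is a finite positive measure. The mass of $\sigma$ is the value of (\ref{eq:cone}) on empty lists. Hence $\cC_j$ is closed under products, and under sums that converge on empty lists. The Poisson average of (\ref{eq:cone}) is
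\[
\int\exp\Big\{2\int({\rm Re}\,\psi_\tau-1)\,\de\omega\Big\}\,\sigma(\de\tau),
\]
which is convex in $\omega$. This is where the symmetry between the two signs is used.

At level $j$ put $\theta_a=\varphi_a^{(j)}$, $A=\prod_{\cL_+}\theta_a$, $B=\prod_{\cL_-}\theta_a$, $H=\log(A/B)$ and $z=z_{\rm v}^{(j)}$. Fractional powers are increasing and subadditive, so $\max(A,B)\le z\le A+B$. The function $e^{itH}$ has the form (\ref{eq:cone}) with $\psi=\theta^{it}$, where we set $0^{it}=0$. Thus the functions of Lemma~\ref{lem:pd}, evaluated at $H$, belong to $\cC_j$. We claim that
\begin{equation}
A+B-z=\sqrt{AB}\;D\qquad\text{with }D\in\cC_j .
\label{eq:D}
\end{equation}

For $j=0$ take $D=0$. Suppose that (\ref{eq:D}) holds at level $j<r$, and let $q=m_{j+1}/m_j$. If $AB>0$, then $z=\sqrt{AB}\,(2\cosh(H/2)-D)$, and hence
\[
A^q+B^q-z^q=(AB)^{q/2}\Big[s_q(H)+\sum_{n\ge1}c_nD^n\Big(2\cosh\frac H2\Big)^{q-n}\Big].
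\]
If $AB=0$ both sides vanish. The bracket belongs to $\cC_j$. Now integrate over independent level-$j$ marks, drawn from the level-$(j+1)$ marks. The left side becomes $A+B-z$ at level $j+1$. On the right, each factor $\theta^{q/2}\psi_\tau$ becomes $\int\theta^{q/2}\psi_\tau=(\int\theta^q)^{1/2}\psi'_\tau$, with $|\psi'_\tau|\le1$ by Cauchy--Schwarz. This proves (\ref{eq:D}) at level $j+1$.

At level $r$ we have $AB>0$ almost surely, and (\ref{eq:D}) gives
\[
\log z=\log2+\frac12\log(AB)+\log\cosh\frac H2-\sum_{n\ge1}\frac1n\,D^n\Big(2\cosh\frac H2\Big)^{-n}.
\]
The mean of $\log(AB)$ is linear in $\omega$. Each term of the sum lies in $\cC_r$, so its mean is convex. Finally, $\log\cosh(H/2)$ is the increasing limit of $[1-\cosh^{-\epsilon}(H/2)]/\epsilon$ as $\epsilon\downarrow0$, so its mean is concave.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:descent} and Corollary~\ref{cor:concave}}

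Let $\pi$ be admissible, $\pi'=T_\alpha\pi$ and $\alpha'>0$. Put $\omega=(\alpha k/2)\pi^{\otimes(k-1)}$ and $\omega'=(\alpha'k/2)\pi'^{\otimes(k-1)}$. Adding a clause to $\cL_+$ multiplies $z_{\rm v}$ by $z_{\rm c}(F,x_1,\dots,x_{k-1})$, and similarly for $\cL_-$ with $1-F$. The resulting change of $\log z_{\rm v}^{(r)}$ lies in $[\log\theta,0]$, so we may differentiate the Poisson average. By (\ref{eq:cavity}) and the symmetry of $\pi'$,
\[
\frac{\de}{\de s}V\big(\omega+s(\omega'-\omega)\big)\Big|_{s=0^+}=-\alpha'k\,\cE(\pi',\pi')+\alpha k\,\cE(\pi',\pi).
\]
By Lemma~\ref{lem:concave} this is an upper bound on $V(\omega')-V(\omega)$. Since $\Phi_\alpha(\pi)=V(\omega)+(k-1)\alpha\cE(\pi,\pi)$, inequality (\ref{eq:bregman}) yields
\begin{equation}
\Phi_{\alpha'}(\pi')\le\Phi_\alpha(\pi)-\alpha\,d(\pi,\pi')^k-(\alpha'-\alpha)\,\cE(\pi',\pi') .
\label{eq:master}
\end{equation}
The case $\alpha'=\alpha$ is Theorem~\ref{th:descent}(a).

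\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Given $\alpha$ and $\epsilon>0$, choose a trial with $\Phi_\alpha(\pi)/m_r\le\phi(\alpha,\beta)+\epsilon$. By (\ref{eq:interp}) and (\ref{eq:master}), $\phi(\cdot,\beta)$ lies below an affine function whose value at $\alpha$ is at most $\phi(\alpha,\beta)+\epsilon$. It is therefore concave. The expected minimal number of violated clauses per variable is within $(\log2)/\beta$ of $-\E\log Z_N/(\beta N)$. So $e(\alpha)=-\lim_{\beta\to\infty}\phi(\alpha,\beta)/\beta$ is convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:descent}(b)]
We first show that $\E K^2\le C$ under $T^\ell\pi$ for all $\ell\ge\ell_0(k)$, where $C$ depends on $\pi$ only through an upper bound on $\Phi(\pi)$. This is obvious for $\beta<\infty$.

Let $\beta=\infty$, and choose $\alpha'>\alpha$ at which the formula is satisfiable with high probability. Letting $\beta\to\infty$ in (\ref{eq:interp}), by dominated convergence, gives $\Phi_{\alpha'}\ge0$ on admissible laws. Define $v<1$ by $\alpha'v^{k-1}=\alpha$. Let $\pi_v$ be the law that equals $\pi$ with probability $v$, and is otherwise the deterministic field $1/2$.

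For $\pi_v$ at density $\alpha'$, the clauses all of whose inputs come from $\pi$ have intensity $\omega$. The other clauses only decrease $z_{\rm v}$. Moreover $\cE(\pi_v,\pi_v)\le v^k\cE(\pi,\pi)+\log2$. Hence
\[
0\le\Phi_{\alpha'}(\pi_v)\le\Phi_\alpha(\pi)-(k-1)\alpha(1-v)\,\cE(\pi,\pi)+(k-1)\alpha'\log2 .
\]
Apply this to each iterate. By (a), $\cE(T^\ell\pi,T^\ell\pi)$ is bounded.

Subadditivity gives $z_{\rm c}^{(r)}\le\sum_ie^{-K(P_i)}$. So $\E\min_{i\le k}K(P_i)$ is bounded, and $\prob(K>t)^k\le C/t$ along the iteration. In particular $\E K^{1/(2k)}$ is bounded. By (\ref{eq:cost}), $(-\log\theta_a)^{(k-1)q}\le\prod_jK(P_{aj})^q$. Thus a bound on $\E K^q$ at one step gives a bound on $\E K^{(k-1)q}$ at the next. Since $k-1\ge2$, a fixed number of steps suffices to bound $\E K^2$.

The set $\{\E K^2\le C\}$ is compact, and $T$ is continuous on it. So is $\Phi$, because the logarithms are uniformly integrable by (\ref{eq:cost}). Therefore $\Phi(T^\ell\pi)$ decreases to a finite limit, and $d(T^\ell\pi,T^{\ell+1}\pi)\to0$ by (a). Consecutive iterates then also approach each other in any metric for the weak topology. It follows that the set of limit points is connected and consists of fixed points, with $\Phi=\Phi_\infty$.

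Finally, applying $T^{\ell_0}$ to a minimizing sequence gives a minimizing sequence in such a compact set. Any of its limit points is a minimizer, and is a solution by (a).
\end{proof}

\section{Large $k$ results}
\label{sec:largek}

In this section $\beta=\infty$, $r=1$, $\lambda\le k$, and $k$ is large. Positive constants $c,C$ depend only on $m$ and may change from line to line. We write $\la\cdot\ra$ for the average over fields at fixed messages, and $\E$ for the average over everything. By symmetry $\E x=1/2$, so $\alpha k\,\E p_a=2\lambda$.

\subsection{Estimates for one update}

We use $\theta_a=\la\varphi_a^m\ra$, $A$, $B$ and $H=\log(A/B)$ as before. We also put
\[
\Z=\la z_{\rm v}^m\ra,\qquad b_a=\la\varphi_a^{m/2}\ra/\sqrt{\theta_a},\qquad b=\prod_{a\in\cL_+\cup\cL_-}b_a,\qquad R=\sqrt{AB}/\Z .
\]
The outgoing message has
\begin{equation}
\la x^m\ra=A/\Z,\qquad\la\bx^m\ra=B/\Z,\qquad\la(x\bx)^{m/2}\ra=bR .
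\label{eq:out}
\end{equation}
Since $0\le s^m+t^m-(s+t)^m\le(st)^{m/2}$, we have $A+B-b\sqrt{AB}\le\Z\le A+B$. We record
\begin{equation}
\frac1{2\cosh(H/2)}\le R\le\frac1{2-b}\le1,\qquad
1-\la p_a\ra\le\theta_a\le\la\varphi_a^{m/2}\ra\le b_a\le1,\qquad
\min(-\log\theta_a,1)\le2\la p_a\ra .
\label{eq:basic}
\end{equation}

We shall use two elementary bounds on a symmetric compound Poisson variable $Y$ with L\'evy measure $\Pi$. Let $I(s)=\int\min(u^2/s^2,1)\,\Pi(\de u)$. Then
\begin{equation}
\prob(|Y|>s)\le I(s),\qquad\qquad\prob(|Y|\le t)\ge c\,t/s\quad\text{if }t\le s\text{ and }I(s)\le1 .
\label{eq:ball}
\end{equation}
The first is Chebyshev's inequality after removing the jumps larger than $s$. For the second, write $Y$ as the difference of two independent variables with L\'evy measure $\Pi/2$. Each lies in $[-s,s]$ with probability at least $1/2$. Cut this interval into pieces of length $t$ and apply Cauchy--Schwarz.

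Let $2c_0=(1+e)^{-2/m}$. Call $\pi$ \emph{balanced} if $\E\la x\ra^2\le1/2-c_0$. For a balanced law, (\ref{eq:basic}) and (\ref{eq:ball}) give
\begin{equation}
\alpha k\,\E\la p_a\ra^2=2\lambda\big(2\E\la x\ra^2\big)^{k-1}\le e^{-ck},\qquad
\prob(|H|>s)\le e^{-ck}/s^2\quad(0<s\le1).
\label{eq:balanced}
\end{equation}

\begin{lemma}\label{lem:balance}
The map $T$ preserves balance, and every solution is balanced.
\end{lemma}

\begin{proof}
If $|H|\le1$, then (\ref{eq:out}) and Jensen's inequality give $\la x\ra\la\bx\ra\ge2c_0$. So the outgoing law satisfies
\begin{equation}
\E\la x\ra^2\le\tfrac12-2c_0\,\prob(|H|\le1).
\label{eq:bal2}
\end{equation}
With (\ref{eq:balanced}) this proves the first claim.

Let $\pi$ be a solution, and suppose that $\prob(|H|\le1)<k^{-3/4}$. Then there is $t\ge1$ with $\prob(|H|\le t)<k^{-3/4}\le\prob(|H|\le2t)$. The outgoing cost is at most $\log(1+e^H)$, so $\prob(K>3t)\le(1-k^{-3/4})/2$. By (\ref{eq:cost}), the mean number of clauses with $-\log\theta_a>3t$ is at most $2\lambda(1-k^{-3/4})^{k-1}=o(1)$. The other clauses satisfy $\log^2\theta_a\le18t^2\la p_a\ra$. Applying (\ref{eq:ball}) to $H$ with $s=Ct\sqrt k$ gives $\prob(|H|\le t)\ge ck^{-1/2}$, a contradiction.

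Thus $\prob(|H|\le1)\ge k^{-3/4}$. By (\ref{eq:bal2}), $\alpha k\,\E\la p_a\ra^2=o(1)$, and hence $\prob(|H|>1)=o(1)$. A second use of (\ref{eq:bal2}) finishes the proof.
\end{proof}

To an order parameter we associate symmetric measures $\mu$ and $\Pi$ on $\R$. For even $f$ they are given by
\begin{equation}
\mu(f)=2\lambda(k-1)\,\E\big[(x\bx)^{m/2}f(y)\big],\qquad
\Pi(f)=\alpha k\,\E\big[\varphi_a^{m/2}f(\log\varphi_a)\big].
\end{equation}
Let $Y$ be compound Poisson with L\'evy measure $\Pi$. We also define
\begin{equation}
\Delta(p)=p-\big(1-(1-p)^{m/2}\big)^2,\qquad G=\frac{\alpha k}2\,\E\Delta(p_a),\qquad W=\lambda(k-1)e^{-\lambda}.
\end{equation}
We have $\Delta(p)=\sum_{n\ge2}f_n(p-p^n)$ with $f_n\ge0$ and $\sum f_n=1$. In particular $\Delta(p)\ge p(1-p)$. Moreover $\Delta(p)$ is within constant factors of $p(1-p)^{m/2}$, it is asymptotic to $2(1-p)^{m/2}$ as $p\to1$, and
\begin{equation}
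\Delta(x)+\Delta(\bx)=2(x\bx)^{m/2}g(y).
\label{eq:Delta}
\end{equation}

\begin{lemma}\label{lem:step}
Let $\pi$ be balanced, and let $\mu^+$ be the measure $\mu$ of $T\pi$.
\begin{enumerate}
\item[(a)] $-\log\E b=\alpha k\,\E(1-b_a)=\lambda-G+O(e^{-ck})$, and $0\le G\le\mu(\R)$.
\item[(b)] $\mu^+([-t,t])\ge c\,We^G\,[\prob(|Y|\le t/2)-e^{-ck}]$ for $t\ge1$.
\item[(c)] If $k\to\infty$ and $\lambda-G\to\infty$, then $\mu^+/(We^G)$ is within $o(1)$ in total variation of the law of $Y+Y'$, where $Y'\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:basic}) and a Taylor expansion, $1-b_a=\frac12\la(1-\varphi_a^{m/2})^2\ra+O(\la p_a\ra^2)$. With (\ref{eq:balanced}) this gives the first part of (a). Next,
\[
G=\lambda\sum_nf_n\big[1-(2\E x^n)^{k-1}\big]\le2\lambda(k-1)\E\Delta(x)=\mu(g)\le\mu(\R).
\]

Regard the clauses, with their signs, messages and fields, as one Poisson process. Reweight it by $\prod_a\varphi_a^{m/2}\theta_a^{-1/2}/\E b$. The new law $\widetilde\prob$ is Poisson, with intensity multiplied by $\varphi_a^{m/2}\theta_a^{-1/2}$. By the definition of $T$,
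\[
\mu^+(f)=\lambda(k-1)\;\E b\;\;\widetilde\E\big[2R\,f(\log(Z_+/Z_-))\big].
\]
Under $\widetilde\prob$, the variable $\log(Z_+/Z_-)$ has L\'evy measure $\Pi+\Pi'$ with $\Pi'\ge0$. Treating the cases $\la p_a\ra\le1/2$ and $\la p_a\ra>1/2$ separately, we find
\[
\int\min(u^2,1)\,\de\Pi'=\alpha k\,\E\big[(\theta_a^{-1/2}-1)\la\varphi_a^{m/2}\min(\log^2\varphi_a,1)\ra\big]\le C\alpha k\,\E\la p_a\ra^2\le e^{-ck}.
\]
Let $Y'$ be independent of $Y$, with L\'evy measure $\Pi'$.

The reweighting multiplies the intensity of the marks by $b_a\le1$. So the bound on $H$ in (\ref{eq:balanced}) still holds under $\widetilde\prob$, and (b) follows from (\ref{eq:basic}). Finally, $\widetilde\E b=\exp\{-\alpha k\,\E b_a(1-b_a)\}=e^{G-\lambda+o(1)}$. Under the assumption of (c), both $b$ and $H$ tend to zero. Then (\ref{eq:basic}) gives $\widetilde\E|2R-1|\to0$.
\end{proof}

\subsection{A priori bounds on non-trivial solutions}

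\begin{lemma}\label{lem:contract}
A non-trivial solution satisfies $\alpha k(k-1)(\E x^2)^{k-2}\ge1$.
\end{lemma}

\begin{proof}
For a message $P$ let $b(P)=\la(x\bx)^{m/2}\ra/\sqrt{\la x^m\ra\la\bx^m\ra}$. This is at most $1$, with equality exactly for point masses. By (\ref{eq:out}) it equals $b$ for the outgoing message.

The variables $x^{m/2}$ and $\bx^{m/2}$ are negatively correlated, so $b(P)\le\la\bx^{m/2}\ra/\sqrt{\la\bx^m\ra}$. Equivalently, ${\rm Var}_P(\bx^{m/2})\le\la\bx^m\ra(1-b(P)^2)$. For $0\le v\le1$, the power series of $(1-vx)^{m/2}$ shows that
\[
|(1-vx)^{m/2}-(1-vx')^{m/2}|\le v\,|(1-x)^{m/2}-(1-x')^{m/2}| .
\]
We also have $\theta_a\ge\la\bx_{aj}^m\ra$ for each $j$. The Efron--Stein inequality now gives
\[
1-b_a^2=\frac{{\rm Var}(\varphi_a^{m/2})}{\theta_a}\le\sum_j\big(1-b(P_{aj})^2\big)\prod_{i\ne j}\la x_{ai}^2\ra .
\]
Use $1-b^2\le\sum_a(1-b_a^2)$, take expectations, and divide by $\E(1-b(P)^2)>0$.
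\end{proof}

Put $L=(2/m)\log\lambda$. Let $\widehat\E$ refer to independent fields $x_1,\dots,x_{k-1}$, each with the averaged law of $x$ reweighted by $2x$. Put $S_j=-\log x_j$ and $S=\sum_jS_j$. Then $(\alpha k/2)\E[p_af(p_a)]=\lambda\widehat\E f(e^{-S})$. For large $\lambda$ we obtain
\begin{equation}
cG\le\lambda\,\widehat\E\min(S,1)^{m/2}\le CG,\qquad
\int\min(u^2,1)\,\de\Pi\le CG,\qquad
\Pi(|u|>L+t)\le4e^{-mt/2}\quad(t\ge0).
\label{eq:tails}
\end{equation}
The last bound uses $\alpha k\,\prob(p_a>1/2)\le4\lambda$.

\begin{lemma}\label{lem:bounded}
If $\gamma\le2$, every non-trivial solution has $G\le C$ and $\gamma\ge-C$.
\end{lemma}

\begin{proof}
Since $\E x^2=1/2-\E x\bx$, Lemma~\ref{lem:contract} gives $\E x\bx\le C(\log k)/k$. We have $\int u^2\de\Pi\le C\lambda$. So Lemma~\ref{lem:step}(b) with $t=1$, together with (\ref{eq:ball}), gives $\E x\bx\ge ce^{G-\lambda}/\sqrt{1+\lambda}$. Comparing the two bounds, we get $\lambda=\log k+O(\log\log k)$ and $G=O(\log\lambda)$. In particular $W=(1+o(1))e^{-\gamma}$.

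Let $v$ be the probability under $\widehat\E$ that one field has $0\le y\le L/2$. If $(k-1)v>1$, then $S\ge ce^{-L/2}$ with probability at least $1/2$. By (\ref{eq:tails}) this would give $G\ge c\sqrt\lambda$, which is false. So $(k-1)v\le1$. Restricting to the event that exactly one field lies in this range, we obtain
\[
G\ge c\lambda(k-1)\,\widehat\E\big[S_1^{m/2};\,0\le y_1\le L/2\big]\ge c\,\mu([-L/2,L/2]).
\]
By (\ref{eq:tails}), $\int u^2\de\Pi\le C(1+G)L^2$. Lemma~\ref{lem:step}(b) with $t=L/2$ then yields $G\ge c\,e^{G-\gamma}/\sqrt{1+G}$. This bounds both $G$ and $-\gamma$.
\end{proof}

\subsection{Passage to the limit}

\begin{proposition}\label{prop:conv}
Consider solutions along a sequence $k\to\infty$, with $\gamma$ and $G$ bounded. There are $M\in(0,1]$ and a subsequence along which $\mu\to M\rho_M$ vaguely and $\gamma\to\gamma(M)$. If $\mu(\R)\to1$, then $M=1$.
\end{proposition}

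The measures need not be tight. The difficulty is that two very large jumps of $Y$ could cancel and produce a bounded field. We show that this does not happen.

\begin{proof}
By Lemmas~\ref{lem:balance} and~\ref{lem:step}(c), $\mu(\R)=e^{G-\gamma}+o(1)$ is bounded. We pass to subsequences freely, and assume that $\gamma\to\gamma_\infty$.

\emph{Step 1: bounded fields.} Let $\varpi$ be $\alpha k/2$ times the law of $p_a$, and let $\nu$ be $2\lambda(k-1)$ times the law of $x$. With $d_n=2\E\,x(1-x^n)$,
\[
\int p(1-p^n)\,\de\varpi=\lambda\big[1-(1-d_n)^{k-1}\big],\qquad\int x(1-x^n)\,\de\nu=\lambda(k-1)d_n .
\]
The first quantity is at most $nG$, and $\lambda\to\infty$, so the two differ by $o(1)$. The functions $(1-p^n)/(1-p)$ span the polynomials. Hence $p(1-p)\varpi$ and $x\bx\,\nu$ have a common weak limit on $[0,1]$. This limit has no atom at $1$, because $\int\Delta\,\de\varpi=G$ is bounded and $\Delta(p)/(1-p)\to\infty$ there. By the symmetry of $\nu$ it has no atom at $0$.

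Let $\mu_0$ be the vague limit of $\mu$. Choose $u_k\to\infty$ slowly enough, and let $\Pi^{\rm far}$ be the restriction of $\Pi$ to $|u|>u_k$. Then $\Pi([u_k/2,2u_k])\to0$. The compound Poisson law with L\'evy measure $\Pi-\Pi^{\rm far}$ converges to a law $\rho$. By the previous paragraph and (\ref{eq:Delta}),
\begin{equation}
\hat\rho(t)=\exp\{-\mu_0(Uh_t)\},\qquad G\to\mu_0(g)+G_\infty,\qquad G_\infty=\lim\Pi^{\rm far}(\R).
\label{eq:near}
\end{equation}

\emph{Step 2: profiles.} We use a form of concentration-compactness~\cite{Lions}, taking all further limits along a fixed free ultrafilter. Let $\sigma=(\sigma_k)$ be measures of bounded mass and $z=(z_k)$ a real sequence. The \emph{profile} $\sigma_z$ is the vague limit of $\sigma_k(z_k+\cdot)$. Two sequences are equivalent if their difference has a finite limit. Their profiles are then translates of each other, and we choose one sequence in each class.

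The masses of the profiles have a finite sum, and
\begin{equation}
(\sigma*\sigma')_z=\sum_{z'}\sigma_{z'}*\sigma'_{z-z'} .
\label{eq:profile}
\end{equation}
To see this, remove from $\sigma$ slowly growing windows around the finitely many classes whose profile has mass larger than $\epsilon$. These windows produce the corresponding terms of (\ref{eq:profile}). The remainder gives mass at most $\epsilon+o(1)$ to every interval of fixed length, uniformly in its position. It therefore contributes $O(\epsilon)$ on compact sets.

Write $\Pi_z$ for the profiles of $\Pi^{\rm far}$, and let $\chi=\sum_{n\ge0}(\Pi^{\rm far})^{*n}/n!$. Lemma~\ref{lem:step}(c) and (\ref{eq:near}) give
\begin{equation}
\mu_z=e^{\mu_0(g)-\gamma_\infty}\,\rho*\chi_z\qquad\text{for every }z .
\label{eq:muz}
\end{equation}
In particular $\mu_0\ne0$, so $\hat\rho(t)<1$ for small $t\ne0$.

\emph{Step 3: each $\Pi_z$ is a multiple of $\mu_z$.} By symmetry we may assume that $z\to+\infty$ and $\Pi_z\ne0$. Then $\Pi_z$ is also the profile of $\Pi$. For continuous $f$ of compact support,
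\[
\Pi_z(f)=\lim\lambda\,\widehat\E\big[S^{m/2}f(-\log S-z)\big]
=\lim\lambda(k-1)\,\widehat\E\big[S_1^{m/2}(S_1/S)^{1-m/2}f(-\log S-z)\big].
\]
For large $y_1$ we have $S_1\sim e^{-y_1}$, and $\lambda(k-1)\widehat\E[S_1^{m/2};y_1\in\de y]=(1+O(e^{-y}))\mu(\de y)$. Let $\Xi\in[0,\infty]$ be the limit in law of $e^z(S-S_1)$. The factor $(S_1/S)^{1-m/2}$ suppresses large values of $y_1-z$, so
\begin{equation}
\Pi_z(f)=\int\mu_z(\de y)\;\E\Big[(1+\Xi e^y)^{m/2-1}f\big(y-\log(1+\Xi e^y)\big)\Big].
\label{eq:kernel}
\end{equation}
By (\ref{eq:tails}), $z-L\to+\infty$ is impossible. If $z-L\to-\infty$, then (\ref{eq:tails}) gives $\Xi=0$, so $\Pi_z=\mu_z$. Only the class $z=L$ remains.

The definition of $\chi$ gives the identity $y\,\chi(\de y)=\big(u\,\Pi^{\rm far}(\de u)\big)*\chi$. The measure $|u|\Pi^{\rm far}/L$ has bounded mass by (\ref{eq:tails}). Divide the identity by $L$, take the profile at $0$, and convolve with $\rho$. By (\ref{eq:profile}) and (\ref{eq:muz}),
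\[
\sum_z\big(\lim z/L\big)\;\Pi_z*\mu_{-z}=0 .
\]
If $\Pi_z=\mu_z$, the terms $z$ and $-z$ cancel. Only the terms $\pm L$ are left, so $\Pi_L*\mu_{-L}$ is symmetric. Since $\mu_{-L}$ is the reflection of $\mu_L$,
\[
\iint\tanh(y'-u)\,\Pi_L(\de u)\,\mu_L(\de y')=0 .
\]
Insert (\ref{eq:kernel}). For $0<\Xi<\infty$ the weight there is decreasing in $y$, and the point $y$ is moved strictly to the left. Exchanging $y$ and $y'$ shows that such a value of $\Xi$ contributes a strictly positive amount. The values $0$ and $\infty$ contribute zero. Hence $\Xi\in\{0,\infty\}$ almost surely, and $\Pi_L$ is a multiple of $\mu_L$.

\emph{Step 4: every $\Pi_z$ vanishes.} Suppose not. Let $a(t)\le1$ be the supremum of $|\hat\Pi_z(t)|/\Pi_z(\R)$ over the non-zero profiles. If $|z|\to\infty$, then by (\ref{eq:profile}) $\chi_z$ is a positive combination of translated convolutions of one or more of these profiles. Hence $|\hat\chi_z(t)|\le a(t)\chi_z(\R)$. Equation (\ref{eq:muz}) and Step 3 now give $a(t)\le\hat\rho(t)a(t)$. So $a(t)=0$ for all small $t\ne0$, which contradicts the continuity of $\hat\Pi_z$.

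\emph{Step 5: conclusion.} We now have $\chi_0=\delta_0$. Thus $\mu_0=M\rho$ with $M=e^{\mu_0(g)-\gamma_\infty}$. By (\ref{eq:near}), $\rho$ solves (\ref{eq:limit}). Proposition~\ref{prop:limit} gives $M\le1$, $\rho=\rho_M$ and $\gamma_\infty=\gamma(M)$.

We also have $\lim\mu(\R)=Me^{G_\infty}$. Since $S_1\le S$, the identity used in Step 3 gives $\Pi(u>t)\le(1+O(e^{-t}))\,\mu(y>t-1)$. Hence $G_\infty\le\lim\mu(\R)-M$. If $\mu(\R)\to1$, this reads $G_\infty\le1-e^{-G_\infty}$, so $G_\infty=0$ and $M=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:line}}

By Lemma~\ref{lem:pd}, the positive function $s_{m/2}$ is largest at $0$. This gives the inequalities in (\ref{eq:bounds}). Continuity of $\gd$ follows from Proposition~\ref{prop:limit}. As $m\downarrow0$, we have $g\to1/2$ boundedly and locally uniformly, and the laws $\rho_1$ are tight. This gives the limit in (\ref{eq:bounds}).

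\emph{Part (a).} Suppose that there are non-trivial solutions with $\gamma\le\gd(m)-\epsilon$ for arbitrarily large $k$. By Lemma~\ref{lem:bounded} and Proposition~\ref{prop:conv}, a subsequence has $\gamma\to\gamma(M)\ge\gamma(1)=\gd(m)$, a contradiction.

\emph{Part (b).} Let ${\cal S}$ be the set of balanced order parameters with
\[
\E e^K\le3,\qquad\E(x\bx)^{m/2}\le\frac1{k\log k} .
\]
It is convex and compact, and contains $\pi_{\rm hard}$. The function $\iota(\pi)=2^k\E(1-b_a)$ is continuous on ${\cal S}$ and does not depend on $\alpha$. By Lemma~\ref{lem:step}(a), on ${\cal S}$ we have $G/\lambda\le2/\log k$ and $\iota=1+O(1/\log k)$.

Given the density $\lambda$ of the statement, let
\[
\lambda(\pi)=\max\big\{\lambda,\ \log(k\log k)/\iota(\pi)\big\}\le k .
\]
Let $\widetilde T\pi$ be the update of $\pi$ at density $\lambda(\pi)$. This map is continuous, and we check that it preserves ${\cal S}$. Balance is preserved by Lemma~\ref{lem:balance}. Since $\theta_a\ge e^{-K(P_{a1})}$ and $1-\theta_a\le\prod_{j\ge2}\la x_{aj}\ra$, we have
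\[
\log\E e^H=2^{k-1}\lambda(\pi)\,\E\frac{(1-\theta_a)^2}{\theta_a}\le6k\,(1-2c_0)^{k-2}=o(1).
\]
So the outgoing law has $\E e^K\le1+\E e^H\le3$. By (\ref{eq:out}) and (\ref{eq:basic}), it also has $\E(x\bx)^{m/2}\le\E b=e^{-\lambda(\pi)\iota(\pi)}\le1/(k\log k)$.

The Schauder--Tychonoff theorem gives a fixed point $\pi$ of $\widetilde T$. It is a solution at density $\lambda(\pi)$, and it is non-trivial because $\E b<1$. It remains to show that $\lambda(\pi)=\lambda$ for large $k$.

Suppose that $\lambda(\pi)>\lambda$ for arbitrarily large $k$. Then $\E b=1/(k\log k)$ and $\lambda(\pi)=\log(k\log k)+O(1)$. At this density $G$ is bounded, and $\mu(\R)\to1$ by Lemma~\ref{lem:step}. Proposition~\ref{prop:conv} gives $\lambda(\pi)-\log(k\log k)\to\gd(m)$ along a subsequence. This contradicts $\lambda(\pi)>\lambda\ge\log(k\log k)+\gd(m)+\epsilon$.

\emph{Part (c).} If (c) fails, there are solutions with frozen variables along a sequence $k\to\infty$ with $\limsup\gamma\le\gd(m)$. They are non-trivial, because $P\notin\{\delta_0,\delta_1\}$ almost surely. By Lemma~\ref{lem:bounded} and Propositions~\ref{prop:limit} and~\ref{prop:conv}, a subsequence has $\gamma\to\gd(m)$ and $\mu\to\rho_1$ vaguely.

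Let $v=\prob(0<x<1)<1$ and $n_-=\prod_{a\in\cL_-}\la{\bf 1}(\varphi_a>0)\ra$. Then $\E n_-=\exp\{-\lambda(1-v)^{k-1}\}$. The outgoing message satisfies
\[
P(\{1\})=(1-n_-)A/\Z\le1-n_-,\qquad\la x^m{\bf 1}(x<1)\ra=n_-A/\Z .
\]
The first relation gives $(1-v)/2\le\lambda(1-v)^{k-1}$, so $(k-2)v\le\log(2\lambda)$. The second, with (\ref{eq:balanced}), gives $v\ge c\exp\{-\lambda(1-v)^{k-1}\}$. Thus $\delta=\lambda(k-1)v$ satisfies
\[
c\,e^{\min(\delta,\lambda)/2}\le\delta\le2\lambda\log(2\lambda),
\]
and is therefore bounded. But $2\delta=\int(2\cosh(y/2))^m\de\mu$. By Fatou's lemma $\rho_1$ has an exponential moment, although its variance is infinite. This contradiction completes the proof. \qed

\section{Conclusion}
\label{sec:conclusion}

The iteration used in~\cite{MRS} to compute $\Phi(m)$ is a descent method for the interpolation bound. For $0<m<1$ it approaches the set of solutions of the cavity equations throughout the satisfiable phase. At large $k$ and fixed $m$, non-trivial solutions appear on the line $\gamma=\gd(m)$, strictly before any solution with frozen variables.

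Several questions are not settled here.
\begin{enumerate}
\item[$(a)$] Theorem~\ref{th:descent} does not exclude a slow drift along a continuum of solutions, and it does not treat finite populations.
\item[$(b)$] The data of~\cite{MRS} suggest that $\alpha_{\rm d}(k,m)$ increases with $m$. At the precision of Theorem~\ref{th:line}, this is now a question about the single equation (\ref{eq:limit}). We have proved only the increasing lower bound in (\ref{eq:bounds}), which shows that $\gd(m)>\gd(0^+)$.
\item[$(c)$] Just above the line, we have not shown that the iteration started from $\pi_{\rm hard}$ reaches a non-trivial solution.
\item[$(d)$] Theorem~\ref{th:line} concerns the equations. We do not claim that their solutions near the line count the clusters of a random formula.
\end{enumerate}

\appendix

\section{The limiting equation}

We prove Proposition~\ref{prop:limit}.

\subsection{Existence}

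Put $r_t=Uh_t-h_t$. For $y\ge0$, the quantities $u(y)-y=u(-y)$ and $w(y)-1$ are $O(e^{-y})$, while $w(-y)=O(e^{y/2})$. Hence, for $|t|\le1$ and uniformly in $y$ and $m$,
\[
r_t(y)=\tfrac12t^2J(y)+O(t^4),\qquad J(y)=w(y)u(y)^2+w(-y)u(-y)^2-y^2 ,
\]
where $J$ is positive and bounded. In particular $|r_t|\le C_1t^2$ for $|t|\le1$. With $v=M\hat\rho$, equation (\ref{eq:limit}) reads
\begin{equation}
(v-\log v)-(M-\log M)=M\rho(r_t),\qquad0<v\le M .
\label{eq:scalar}
\end{equation}
For small $t\ne0$ the right side is positive. If $M>1$ the left side is non-positive there, so no solution exists.

If $M\le1$ the left side is at least $(1-\hat\rho)^2/2$. Every solution therefore satisfies
\begin{equation}
1-\hat\rho(t)\le C_2|t|
\label{eq:tight}
\end{equation}
with an absolute constant. Its tails are thus $O(1/y)$, which proves tightness. If $M<1$, then (\ref{eq:scalar}) gives $1-\hat\rho=O(t^2)$, so the variance is finite. If $M=1$ it gives
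\begin{equation}
1-\hat\rho(t)=\sqrt{\rho(J)}\,|t|+O(t^2),
\label{eq:cauchy}
\end{equation}
so the variance is infinite.

The right side of (\ref{eq:limit}) is the transform of a symmetric infinitely divisible law, which depends continuously on $(\rho,M,m)$. Take $C_2\ge\max(1,\sqrt{2C_1})$. For $M\le1$ this map preserves the compact convex set (\ref{eq:tight}), because $-\log(1-s)\ge s+s^2/2$. Hence it has a fixed point. Continuity of $\rho_M$ in $(M,m)$ will follow from tightness and uniqueness.

\subsection{Uniqueness}

For $a\ge0$ let $f_a(y)=(|y|-a)_+$. With $x=u'(y)$ we have $u''=x\bx$, $w'=-(m/2)\bx w$ and $w''>0$. On $\{u>a\}$,
\[
\big(w\,(u-a)\big)''=w''(u-a)+(1-m)\,w\,x\bx>0 .
\]
So $Uf_a$ is even and convex, and its slope tends to $1$ exponentially fast. Therefore
\begin{equation}
Uf_a=Uf_a(0)+\int f_{a'}\,\kappa(a,\de a'),
\label{eq:markov}
\end{equation}
where $\kappa(a,\cdot)$ is the probability measure on $[0,\infty)$ whose distribution function is the right derivative of $Uf_a$. It has a finite mean and unbounded support. For large $a$, this distribution function vanishes below $a-o(1)$ and equals $1+O((1+y)e^{-y})$ above that point. So $\int|a'-a|\,\kappa(a,\de a')\to0$ as $a\to\infty$.

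Let $\rho,\rho'$ be two solutions with the same $M\le1$. Let $\Pi,\Pi'$ be their L\'evy measures, and let $\Lambda=-\log\hat\rho$ and $\Lambda'=-\log\hat\rho'$. Put $\delta=\rho-\rho'$, and define the even functions
\[
\zeta(a)=-\frac12\int\min(|y|,|a|)\,\delta(\de y),\qquad
\xi(a)=-\frac12\int\min(|u|,|a|)\,(\Pi-\Pi')(\de u).
\]
As distributions, $\zeta''=\delta$, and $\xi''$ has Fourier transform $\Lambda'-\Lambda$. By (\ref{eq:tight}), $|\zeta'(a)|\le C/(1+|a|)$. Since $\Pi(f)=M\rho(Uf)$ for even $f$, equation (\ref{eq:markov}) gives $\xi=M\kappa\zeta+\text{const}$, where $\kappa\zeta$ is extended evenly.

Let $\sigma$ be the symmetric probability measure with $\hat\sigma=\int_0^1e^{-s\Lambda-(1-s)\Lambda'}\de s$. Its tails are also $O(1/y)$, and $\hat\delta=\hat\sigma\,(\Lambda'-\Lambda)$. Hence $\zeta$ and $\sigma*\xi$ have the same second derivative. Both are even, so
\begin{equation}
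\zeta=M\,\sigma*(\kappa\zeta)+\text{const}.
\label{eq:harmonic}
\end{equation}
If $M<1$, then $\zeta$ is bounded, and its oscillation is at most $M$ times itself. So $\zeta$ is constant and $\delta=0$.

Let $M=1$. We have $|\zeta(a+y)-\zeta(a)|\le C\log(2+|y|)$, and this difference tends to $0$ as $a\to\infty$ at fixed $y$. Moreover $\kappa\zeta-\zeta$ is bounded and vanishes at infinity. By dominated convergence, the constant in (\ref{eq:harmonic}) is zero. Next,
\[
\zeta(a)=\frac1{2\pi}\int\hat\delta(t)\,\frac{1-\cos ta}{t^2}\,\de t ,
\]
and $\hat\delta(t)=C_3|t|+O(t^2)$ for some real $C_3$, by (\ref{eq:cauchy}). By the Riemann--Lebesgue lemma, $\zeta(a)-(C_3/\pi)\log a$ converges. So $\zeta$ has a limit in $[-\infty,\infty]$ at infinity.

If $\zeta$ were not constant, it would have a global maximum or minimum that is attained exactly on a non-empty compact set. At a point of that set, (\ref{eq:harmonic}) expresses $\zeta$ as its own average under a probability measure of unbounded support. This is impossible, so again $\delta=0$.

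\subsection{Monotonicity of $\gamma(M)$}

The function $\gamma(M)$ is continuous and tends to $+\infty$ as $M\to0$. It therefore suffices to prove that it is injective. Put $\tau=m/2+it$ and $\Sigma(x)=x^m+\bx^m$. For a finite symmetric signed measure $\delta$ let $\nu=(x\bx)^{-m/2}\delta$, and define
\[
{\cal A}\delta(t)=\delta(g-Uh_t)=\int\Big[{\rm Re}\,(x^\tau+\bx^\tau)-\frac{\Sigma(x)+1}2\Big]\de\nu .
\]
By Lemma~\ref{lem:pd} there is a positive, even, exponentially decaying function $q(t)$ such that
\begin{equation}
X^m+Y^m-(X+Y)^m=\int q(t)\,X^\tau Y^{\bar\tau}\,\de t\qquad(X,Y>0).
\label{eq:mellin}
\end{equation}
We claim that
\begin{equation}
\int q\;\hat\delta\;{\cal A}\delta\;\de t\le\int q\;\hat\delta^{\,2}\,\de t .
\label{eq:hilbert}
\end{equation}

Let $c_n$ be the coefficients of $1-(1-v)^m$. Put $e_n=1-x^n-\bx^n$ and $d_j=1-(2x-1)^{2j}$. Write $\Sigma=\Sigma(x)$ and $\Sigma'=\Sigma(x')$, and use $\hat\delta(t)=\int x^\tau\bx^{\bar\tau}\de\nu$. By (\ref{eq:mellin}) and symmetry, twice the left side of (\ref{eq:hilbert}) is the integral against $\nu\otimes\nu$ of
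\[
1+\Sigma+\Sigma'-\sum_{X\in\{x,\bx\}}\ \sum_{X'\in\{x',\bx'\}}(1-XX')^m=\sum_{n\ge1}c_n\,e_n(x)e_n(x').
\]
Twice the right side is the integral of
\[
\Sigma\Sigma'-(xx'+\bx\bx')^m-(x\bx'+\bx x')^m=(\Sigma-1)(\Sigma'-1)+2^{1-m}\sum_{j\ge1}c_{2j}\,d_j(x)d_j(x').
\]
By their Fourier representations, both kernels are at most $C(x\bx\,x'\bx')^{m/2}$. The series have non-negative terms, so they may be integrated term by term.

Now $e_n=\sum_{j\ge1}w_{nj}d_j$, where $w_{nj}=2^{1-n}\binom n{2j}$ and $\sum_{j\ge1}w_{nj}\le1$. Comparing coefficients in the identity $\sum_nc_ne_n=\Sigma-1=2^{1-m}\sum_jc_{2j}d_j$ gives $\sum_nc_nw_{nj}=2^{1-m}c_{2j}$. By Cauchy--Schwarz,
\[
\sum_nc_n\,\nu(e_n)^2\le2^{1-m}\sum_jc_{2j}\,\nu(d_j)^2 ,
\]
which proves (\ref{eq:hilbert}).

Suppose that $\gamma(M)=\gamma(M')$. Let $v=M\hat\rho_M$, $v'=M'\hat\rho_{M'}$ and $\delta=M\rho_M-M'\rho_{M'}$. By (\ref{eq:limit}) and the definition of $\gamma(M)$, we have ${\cal A}\delta=\log v-\log v'$. Since $0<v,v'\le1$, we have $(v-v')(\log v-\log v')>(v-v')^2$ wherever $v\ne v'$. Inequality (\ref{eq:hilbert}) forces $v=v'$, and hence $M=M'$. \qed

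\end{document}
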